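\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\na{\overline{a}}
\def\nc{\overline{c}}
\def\nd{\overline{d}}

\begin{document}

\title[]{On the Bias Removed by a Nondifferential Proxy of a Binary Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let the effect of a binary treatment on an outcome be confounded by a binary variable that is recorded with nondifferential error. Pe\~na (2020) shows that a mean outcome that is monotone in the recorded variable is monotone in the confounder too and, thus, that the partially adjusted effect falls between the crude and the true ones. We give a short, self-contained proof of both claims by computing one covariance in two ways. The proof also tells how much the adjustment achieves: In each treatment group, the fraction of the bias removed is the squared correlation between the confounder and its proxy.
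\end{abstract}

\maketitle

\section{Introduction}

Suppose that a binary variable $C$ confounds the effect of a binary treatment $A$ on an outcome $Y$, and that our data contain only a binary proxy $D$ of $C$. Let the proxy be nondifferential, i.e.\ independent of $(A,Y)$ given $C$, as in the left graph of Figure~\ref{fig:graphs}. Does adjusting for $D$ move the crude effect towards the true one without passing it?

\citet{Greenland1980} suggests that it does. \citet{OV2012} show that it may not, but that it does when $E[Y|A,C]$ is monotone in $C$. \citet[Theorem 1]{Pena2020} proves that this condition follows from the monotonicity of $E[Y|A,D]$ in $D$, which can be checked from data. Hence, the latter condition suffices too \citep[Corollary 2]{Pena2020}.\footnote{Result and equation numbers refer to the arXiv versions, where these exist.} His theorem is proved by contradiction, with four cases that are settled by comparing the posterior log odds of $C$. His corollary then invokes the result of Ogburn and VanderWeele.

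The simplest earlier proof that we know of the latter result is by \citet{ZL2025}, who also cover nonbinary confounders. For a binary confounder, they fix the directions of the associations involved, order the posterior probabilities of $C$ by Bayes' rule, and transfer monotonicity from $C$ to $D$ for both the outcome and the treatment. They then apply a covariance inequality for monotone functions twice, to compare the partially adjusted means with the true ones and with the crude ones. They credit the transfer step in the binary case to \citet{OV2012} and \citet{Sjolander2022}.\footnote{We know the last paper only through this account.} Since their hypothesis is on $C$, Pe\~na's theorem is still needed to reach his corollary.

In this paper, we derive the theorem and the corollary from a single identity, Equation~\ref{eq:key} below. The theorem is read off from the signs of its factors. For the corollary, the same identity shows that each partially adjusted mean is a convex combination of the crude and the true means, which settles both comparisons at once. No posterior probability given $D$ is computed, no cases are distinguished, and none of the results above is used.

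The idea behind the identity is classical: It is the attenuation calculation for a misclassified binary regressor \citep{Aigner1973}, carried out within a treatment group. Likewise, the convex combination is a binary counterpart of the fact that, in linear models, adjusting for a noisy covariate removes a fraction of the bias equal to its reliability \citep{Cochran1968}. For outcome models without interaction between $A$ and $C$, exact expressions for the bias left by a binary proxy are given by \citet{Nab2019} and \citet{HuShum2026}, and the latter also use the covariance of $C$ and $D$ within a treatment group. Our contribution is to show that this kind of calculation proves Pe\~na's two results in full, with arbitrary interaction.

Section~\ref{sec:proxy} contains the proof. Section~\ref{sec:driver} notes that it also covers the case where $D$ causes $C$, and Section~\ref{sec:discussion} concludes.

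\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm]
\node (A) at (0,0) {$A$};
\node (Y) at (2,0) {$Y$};
\node (C) at (1,1.2) {$C$};
\node (D) at (2.5,1.2) {$D$};
\draw[->] (A) -- (Y);
\draw[->] (C) -- (A);
\draw[->] (C) -- (Y);
\draw[->] (C) -- (D);
\end{tikzpicture}
\hspace{2cm}
\begin{tikzpicture}[inner sep=1mm]
\node (A) at (0,0) {$A$};
\node (Y) at (2,0) {$Y$};
\node (C) at (1,1.2) {$C$};
\node (D) at (2.5,1.2) {$D$};
\draw[->] (A) -- (Y);
\draw[->] (C) -- (A);
\draw[->] (C) -- (Y);
\draw[->] (D) -- (C);
\end{tikzpicture}
\caption{The observed variable $D$ as a proxy (left) and as a driver (right) of the unobserved confounder $C$.}\label{fig:graphs}
\end{figure}

\section{On Adjusting for a Proxy}\label{sec:proxy}

We work with the left graph of Figure~\ref{fig:graphs}, so that
\[
p(A,C,D,Y)=p(C)\,p(D|C)\,p(A|C)\,p(Y|A,C).
\]
The letter $x$ stands for either of the two treatments $a$ and $\na$. We code the values of $C$ and $D$ as $c=d=1$ and $\nc=\nd=0$. The mean of the counterfactual outcome $Y_x$ is obtained by adjusting for $C$ \citep[Theorem 3.3.2]{Pearl2009}, and we write $S_x$ for the result of adjusting for $D$ instead:
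\begin{align*}
E[Y_x] &= E[Y|x,c]\,p(c)+E[Y|x,\nc]\,p(\nc),\\
S_x &= E[Y|x,d]\,p(d)+E[Y|x,\nd]\,p(\nd).
\end{align*}
The true, partially adjusted and crude risk differences are
\begin{gather*}
RD_{true}=E[Y_a]-E[Y_{\na}], \qquad RD_{obs}=S_a-S_{\na},\\
RD_{crude}=E[Y|a]-E[Y|\na].
\end{gather*}

For these expressions to make sense, $Y$ has a finite mean and every value of $(A,C)$ has positive probability. Like \citet[proof of Theorem 1]{Pena2020}, we take a proxy to be dependent on the confounder.\footnote{If a nonconstant $D$ is independent of $C$, then $E[Y|A,D]=E[Y|A]$. Theorem~\ref{the:main} then fails in general, whereas Corollary~\ref{cor:main} is trivial because $RD_{obs}=RD_{crude}$.} That is, the Youden index $J=p(d|c)-p(d|\nc)$ is nonzero. Then, neither $C$ nor $D$ is constant in a treatment group, so $\Var(C|x)>0$ and $\Var(D|x)>0$.

Every function of a binary variable is affine. Therefore, we can write
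\begin{align}
E[Y|x,C] &= E[Y|x,\nc]+\beta_x C, \label{eq:YC}\\
E[Y|x,D] &= E[Y|x,\nd]+\gamma_x D, \label{eq:YD}\\
E[D|x,C] = E[D|C] &= p(d|\nc)+JC. \label{eq:DC}
\end{align}
We call $E[Y|A,C]$ monotone in $C$ if the slopes $\beta_a$ and $\beta_{\na}$ are both nonnegative or both nonpositive, i.e.\ if $\beta_a\beta_{\na}\geq 0$. Similarly, $E[Y|A,D]$ is monotone in $D$ if $\gamma_a\gamma_{\na}\geq 0$. The following is Pe\~na's theorem together with its converse, which is due to \citet[Lemma 1]{OV2012}.

\begin{theorem}\label{the:main}
Under the left graph of Figure~\ref{fig:graphs}, $E[Y|A,D]$ is monotone in $D$ if and only if $E[Y|A,C]$ is monotone in $C$.
\end{theorem}

\begin{proof}
Compute $\Cov(Y,D|x)$ in two ways. Conditioning on $D$ replaces $Y$ with $E[Y|x,D]$. Conditioning on $C$ replaces $Y$ and $D$ with $E[Y|x,C]$ and $E[D|x,C]$, because they are independent given $A$ and $C$. So, by Equations~\ref{eq:YC}--\ref{eq:DC},
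\begin{equation}\label{eq:key}
\gamma_x\Var(D|x)=\Cov(Y,D|x)=\beta_x J\Var(C|x).
\end{equation}
Since the variances are positive, $\gamma_a\gamma_{\na}$ has the sign of $J^2\beta_a\beta_{\na}$, which is that of $\beta_a\beta_{\na}$.
\end{proof}

\begin{corollary}\label{cor:main}
Under the left graph of Figure~\ref{fig:graphs}, $RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$ whenever $E[Y|A,D]$ is monotone in $D$.
\end{corollary}

\begin{proof}
Let $B_x=E[Y|x]-E[Y_x]$ be the bias of the crude mean. Average each of Equations~\ref{eq:YC}--\ref{eq:DC} over $p(C,D|x)$ and over $p(C,D)$, and subtract:
\begin{align*}
B_x &= \beta_x\big(p(c|x)-p(c)\big),\\
E[Y|x]-S_x &= \gamma_x\big(p(d|x)-p(d)\big),\\
p(d|x)-p(d) &= J\big(p(c|x)-p(c)\big).
\end{align*}
By Equation~\ref{eq:key}, $\gamma_xJ=\lambda_x\beta_x$ with $\lambda_x=J^2\Var(C|x)/\Var(D|x)$. Hence,
\begin{equation}\label{eq:fraction}
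E[Y|x]-S_x=\lambda_xB_x,
\end{equation}
and so $S_x-E[Y_x]=(1-\lambda_x)B_x$. Equation~\ref{eq:DC} gives $\Cov(C,D|x)=J\Var(C|x)$, so $\lambda_x$ is the squared correlation of $C$ and $D$ given $A=x$ and, thus, $0\leq\lambda_x\leq 1$. Taking differences between the treatment groups,
\begin{equation}\label{eq:gaps}
\begin{aligned}
RD_{crude}-RD_{obs} &= \lambda_aB_a-\lambda_{\na}B_{\na},\\
RD_{obs}-RD_{true} &= (1-\lambda_a)B_a-(1-\lambda_{\na})B_{\na}.
\end{aligned}
\end{equation}
Finally, $B_aB_{\na}\leq 0$, because $\beta_a\beta_{\na}\geq 0$ by Theorem~\ref{the:main} and $p(c)$ is a weighted average of $p(c|a)$ and $p(c|\na)$. Therefore, the two differences in Equation~\ref{eq:gaps} are both nonnegative or both nonpositive.
\end{proof}

This completes the proof of Pe\~na's two results. The remainder of the paper collects some by-products.

\subsection{Without Monotonicity}

Monotonicity entered the last proof only after Equation~\ref{eq:gaps}. In particular, it is always true that
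\[
S_x=(1-\lambda_x)E[Y|x]+\lambda_xE[Y_x].
\]
So, $RD_{obs}$ can fall outside the interval between $RD_{true}$ and $RD_{crude}$ only if $\lambda_a\neq\lambda_{\na}$. This accounts for the symmetric cases found by \citet[Theorems 3 and 4]{Pena2020} and \citet[Theorems 2 and 3]{Pena2021}, all of which are contained in the next statement.

\begin{corollary}
Under the left graph of Figure~\ref{fig:graphs}, assume that $p(c)=0.5$, $p(a|c)=p(\na|\nc)$ and $p(d|c)=p(\nd|\nc)$. Then, $RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$, and
\[
RD_{crude}-RD_{true}=\big(p(a|c)-0.5\big)(\beta_a+\beta_{\na}).
\]
\end{corollary}

\begin{proof}
Swapping the two values of $A$, $C$ and $D$ simultaneously leaves $p(A,C,D)$ unchanged. Thus, $\lambda_a=\lambda_{\na}$ and so $RD_{obs}=(1-\lambda_a)RD_{crude}+\lambda_aRD_{true}$. Moreover, $p(a)=0.5$, so $p(c|a)=p(a|c)=1-p(c|\na)$. Substituting this into $RD_{crude}-RD_{true}=B_a-B_{\na}$ gives the formula.
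\end{proof}

\section{On Adjusting for a Driver}\label{sec:driver}

We now turn to the right graph of Figure~\ref{fig:graphs}, where the factor $p(C)p(D|C)$ becomes $p(D)p(C|D)$. We keep the other assumptions of Section~\ref{sec:proxy}. The next statement contains Theorem 7 and Corollary 8 of \citet{Pena2020}.

\begin{corollary}
All the results and identities of Section~\ref{sec:proxy} hold under the right graph of Figure~\ref{fig:graphs}.
\end{corollary}

\begin{proof}
We used the graph only to obtain the formula for $E[Y_x]$ and the independence of $D$ and $(A,Y)$ given $C$. The right graph yields both as well.
\end{proof}

\subsection{Direction of the Bias}

Note that $\lambda_x>0$ because $J\neq 0$. Under either graph, Equation~\ref{eq:fraction} then gives
\[
S_x-E[Y_x]=\frac{1-\lambda_x}{\lambda_x}\,\gamma_x\big(p(d|x)-p(d)\big).
\]
Thus, $S_x$ is an upper bound of $E[Y_x]$ when the observable quantity $\gamma_x(p(d|x)-p(d))$ is nonnegative, and a lower bound when it is nonpositive. The same is true of $E[Y|x]$, since $B_x$ is that quantity divided by $\lambda_x$. As $p(d|a)-p(d)$ has the sign of $p(a|d)-p(a|\nd)$ and $p(d|\na)-p(d)$ has the opposite sign, these are the bounds in Corollaries 10 and 13 of \citet{Pena2020}.

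\section{Discussion}\label{sec:discussion}

Equation~\ref{eq:key} says that passing from $C$ to $D$ multiplies the slope of the mean outcome by a factor whose sign is the same in the two treatment groups. This is why monotonicity can be checked on the proxy. The size of the factor determines the fraction $\lambda_x$ of the bias that the adjustment removes in each group. The only role of monotonicity is to keep the biases of the two groups from offsetting each other in the risk difference.

The argument relies on $C$ and $D$ being binary, since this is what makes Equations~\ref{eq:YC}--\ref{eq:DC} hold without any modelling assumption. It does not replace the results of \citet{ZL2025} for ordinal and continuous confounders.

\end{document}
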